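# Propagation of activity into the extinct states of a mean-field generalized contact process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field generalized contact process with $k\ge2$ stages has a continuum of uniform extinct states. We ask which of them can be invaded by a traveling wave. The kernel is assumed symmetric, bounded, of finite range, and bounded below near the origin. We show that a wave exists if and only if the coupling $\lambda$ exceeds an explicit threshold $\lambda_c\in[1/k,1]$, which depends on the state but not on the kernel. For $\lambda<\lambda_c$ every localized perturbation dies out. As $\lambda\downarrow\lambda_c$ the minimal speed vanishes with exponent $1/2$, $1$ or $3/2$, and we determine the exponent for every state. In the last case, which includes the resting state, all waves near the threshold are fronts leading to the sustaining state, and we find their asymptotic speed and shape.

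*Keywords: generalized contact process, absorbing states, traveling waves, equal-area rule, critical exponents*

## 1. Introduction

We study the spread of activity in the generalized contact process of Chariker and Lebowitz [1]. Each site carries a neuron with a voltage in $\{0,1,\dots,k\}$. A neuron at level $k$ is active. It pushes its inactive neighbors upward, one level at a time, at a rate proportional to $\lambda k$, and it returns to level $0$ at rate one. The mean-field equations were derived from this particle system in [2].

Any state without active neurons is frozen. For $k\ge2$ the uniform frozen, or extinct, states form a simplex, and they differ in how much voltage they hold. Activity entering such a state may have to charge it, or may feed on the charge already there. Which extinct states can carry a wave, and how does the wave slow down as propagation is about to fail?

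In [1] the spatially uniform equations are solved by a change of time, and the sustaining state, which exists for $\lambda>1$, is shown to be linearly stable. For $k>1$, fronts joining it to the resting state $(1,0,\dots,0)$ are conjectured on numerical grounds. Waves entering other extinct states, and waves with $\lambda\le1$, are not considered.

In the epidemic models of Diekmann [3] and Thieme [4], the accumulated input obeys a closed monotone equation, and the linearization decides whether waves exist. Linear criteria also govern the heterogeneous models of [5] and the non-cooperative systems of [6]. For scalar bistable nonlocal equations, the direction of propagation is instead given by an equal-area rule [7, 8]. Neither theory applies here. Linearly stable states can be invaded, and the equation for the accumulated input is not monotone, because an active neuron ignores what it receives. We show that an equal-area rule nevertheless gives the exact threshold.

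The behavior at the threshold depends on the state invaded. A dependence of spreading exponents on the absorbing configuration was seen in simulations of other lattice models by Jensen and Dickman [9]. Here we can classify it completely.

## 2. Macroscopic Equations

Let $v_j(x,t)$ be the fraction of neurons at level $j$ at $x\in\mathbb R^d$. Write $u=v_k$ and $R=J*u$. The equations of [1] are
$$
\begin{aligned}
\partial_tv_0&=u-\lambda kRv_0,\\
\partial_tv_j&=\lambda kR\,(v_{j-1}-v_j),\qquad 1\le j\le k-1,\\
\partial_tu&=-u+\lambda kRv_{k-1}.
\end{aligned}\tag{1}
$$
Throughout, $k\ge2$, $\lambda>0$, and $v=(v_0,\dots,v_k)$ is a probability vector. The kernel $J\ge0$ is even, bounded, compactly supported, bounded away from zero near the origin, and has integral one. We choose the unit of length so that it is supported in the unit ball. For $\lambda>1$ the sustaining state $\bar v$ has $\bar v_j=1/(\lambda k)$ for $j<k$ and $\bar u=(\lambda-1)/\lambda$.

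A plane wave depends only on $\xi=ct-x\cdot n$, where $n$ is a unit vector. It solves (1) with $\partial_t$ replaced by $c\,d/d\xi$ and $J$ replaced by its marginal in the direction $n$. The marginal has the same properties and is again called $J$. We put $\sigma^2=\int_{\mathbb R}x^2J(x)\,dx$.

Let $a=(a_0,\dots,a_{k-1},0)$ be an extinct state. A *wave invading* $a$ is a $C^1$ plane wave with
$$
c>0,\qquad v(-\infty)=a,\qquad u\not\equiv0,\qquad \int_{-\infty}^0u\,d\xi<\infty. \tag{2}
$$
Nothing is prescribed at $+\infty$. The last condition is automatic if $a_{j-1}\ne a_j$ for some $1\le j<k$, since the equation for $v_j$ then makes $R$ integrable at $-\infty$.

## 3. Extinct States

Let $N_r$ be a Poisson variable of mean $r$, and set
$$
f_j(r)=E\Big\lfloor\frac{j+N_r}{k}\Big\rfloor,\qquad f=f_0,\qquad F=\sum_{j<k}a_jf_j. \tag{3}
$$
Thus $F(r)$ is the mean number of firings that an input $r$ would produce if resets were instantaneous. Define
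$$
\Psi(r)=\frac{2k}{r^2}\int_0^rF(s)\,ds,\qquad \frac1{\lambda_c}=\sup_{r>0}\Psi(r). \tag{4}
$$

We have $f_j'=f_{j+1}-f_j=P(j+N_r\equiv k-1 \bmod k)$ and $f_k=f+1$. In particular $0\le f',F'\le1$, $f'(0)=0$ and $F'(0)=a_{k-1}$. Also, for some $\gamma>0$,
$$
f_j(r)=\frac{r+j-E[(j+N_r)\bmod k]}{k}=\frac rk-\ell_j+O(e^{-\gamma r}),\qquad \ell_j=\frac{k-1-2j}{2k}. \tag{5}
$$
The remainder is a linear combination of the functions $e^{(\omega-1)r}$ with $\omega^k=1$, $\omega\neq1$, so (5) may be differentiated. It follows that $\Psi(0+)=ka_{k-1}$, $\Psi(\infty)=1$, and $1/k\le\lambda_c\le1$. We put
$$
\ell=\sum_{j<k}a_j\ell_j,\qquad \Gamma_\lambda(r)=\frac{r^2}{2\lambda k}-\int_0^rF(s)\,ds. \tag{6}
$$
The number $k\ell$ is the voltage deficit of $a$ relative to the uniform distribution on the inactive levels. The inequality $\lambda>\lambda_c$ says that $\Gamma_\lambda$ is negative somewhere.

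**Theorem 1.** *A wave invading $a$ exists if and only if $\lambda>\lambda_c$. If $\lambda<1$, every such wave is a pulse, meaning that $\int_{\mathbb R}u<\infty$.*

*If $\lambda<\lambda_c$ and $v(x,0)=a$ outside a set $D\subset\mathbb R^d$ of finite measure, then the solution of (1) has $u(x,t)\to0$ pointwise, and*
$$
\Big\|\int_0^\infty u(\cdot,t)\,dt\Big\|_{L^2}\le\frac{|D|^{1/2}}{1-\sqrt{\lambda/\lambda_c}}. \tag{7}
$$

We divide the extinct states into three types.

- **Type I:** the supremum in (4) equals $\Psi(0+)$.
- **Type III:** $\Psi(0+)<1$, $\Psi(r)<1$ for all $r>0$, and $\ell>0$. Here $\lambda_c=1$.
- **Type II:** all other states. For these $\Psi(0+)<1/\lambda_c$. Either the supremum is attained at some $r\in(0,\infty)$ (type IIa), or it is not, and then $\lambda_c=1$ and $\ell=0$ (type IIb).

**Theorem 2.** *Let $c_*(\lambda)$ be the infimum of the speeds of waves invading $a$. Let $\beta=\frac12,1,\frac32$ for types I, II, III respectively. There is $C=C(k,a,J)$ such that, for all sufficiently small $\lambda-\lambda_c>0$,*
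$$
C^{-1}(\lambda-\lambda_c)^\beta\le c_*(\lambda)\le C(\lambda-\lambda_c)^\beta. \tag{8}
$$
*For types II and III, the speed of every wave satisfies these bounds.*

**Theorem 3.** *Let $a$ be of type III and $\lambda=1+\varepsilon$. For sufficiently small $\varepsilon>0$, every wave invading $a$ has $v(+\infty)=\bar v$. As $\varepsilon\downarrow0$, uniformly over all such waves,*
$$
c=\Big(\frac{\sigma}{\sqrt6\,\ell}+o(1)\Big)\varepsilon^{3/2}. \tag{9}
$$
*After a translation, $\varepsilon^{-1}u(X/\sqrt\varepsilon)$ converges uniformly on $\mathbb R$ to the function $\Phi$ which vanishes for $X\le0$ and is given for $X\ge0$ by*
$$
\Phi(X)=\frac32\tanh^2\Big(\frac{X}{\sqrt2\,\sigma}+\operatorname{artanh}\frac1{\sqrt3}\Big)-\frac12. \tag{10}
$$

Theorem 1 is proved in sections 4 and 5, Theorem 2 in section 6, and Theorem 3 in section 7.

### Illustrative Examples

**The resting state.** For $a=(1,0,\dots,0)$, (5) gives $kF(r)<r$ and $\ell=(k-1)/(2k)$, so the type is III. For every $k\ge2$ and all $\lambda>1$ close enough to $1$, there is therefore a front joining $a$ to $\bar v$, with
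$$
c\sim\sqrt{\frac23}\;\frac{k}{k-1}\;\sigma\,(\lambda-1)^{3/2}.
$$

**The $k=2$ case.** Here $F'=\frac12+(a_1-\frac12)e^{-2r}$. If $a_1\ge\frac12$, the type is I and $\lambda_c=1/(2a_1)$. Otherwise the type is III.

**The $k=3$ case.** For $a=(0,1,0,0)$ one finds $\Gamma_1(r)=\frac13P(N_r\equiv2\bmod3)>0$ and $\ell=0$, so the type is IIb. For $a=(0,0,1,0)$ the type is I. The states concentrated at levels $0,1,2$ thus have thresholds $1,1,\frac13$ and exponents $\frac32,1,\frac12$.

**The $k\ge4$ case.** Put all neurons at level $k-2$. Then $\ell<0$, so $\lambda_c<1$. For $\lambda_c<\lambda<1$ there is no sustaining state, and the linearization at $a$ is $\partial_tu=-u$. A pulse can nevertheless travel through $a$ forever.

## 4. Integration of the equations in the variable $r$

We apply the time change of [1] at each site separately. Let $r(t)=\lambda k\int_0^tR$ and $U(t)=\int_0^tu$, so that $r=\lambda kJ*U$. For fixed $\rho\ge r$, equation (1) and the relations $f_j'=f_{j+1}-f_j$, $f_k=f+1$ give
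$$
\frac d{dt}\Big[\sum_{j=0}^kv_jf_j(\rho-r)+U\Big]=-f'(\rho-r)\,u\,\frac{dr}{dt}.
$$
Integrating and taking $\rho=r(t)$ yields
$$
u+U=\sum_{j=0}^kv_j(0)f_j(r)-\int_0^tf'\big(r-r(t')\big)\,u(t')\,dr(t'). \tag{11}
$$

### Extinction of localized perturbations

Let $q=\lambda/\lambda_c<1$. Since $f\le f_j\le f+1$, (11) gives
$$
U\le1_D+F(\lambda kJ*U).
$$
The function $J*U$ is nondecreasing in time. Hence, at each site and for each $b\ge0$,
$$
\int_0^t(b-J*U)\,dU\le\int_0^b\!ds\int_0^t1_{\{J*U<s\}}\,dU
\le\int_0^b\big[1_D+F(\lambda ks)\big]ds\le b1_D+\frac{qb^2}2,
$$
where the last step uses (4). Choosing $b=(U(t)-1_D)_+/q$ gives
$$
\int_0^t(J*U)\,dU\ge\frac{(U(t)-1_D)_+^2}{2q}.
$$

We integrate this over $x$, noting that $U(\cdot,t)\in L^1\cap L^\infty$ because $\partial_tu\le\lambda kJ*u$. By the symmetry of $J$, the left side becomes $\frac12\langle U,J*U\rangle\le\frac12\|U\|_2^2$. Therefore $\|U\|_2\le|D|^{1/2}+\sqrt q\,\|U\|_2$, which proves (7).

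It follows that $J*U$, and hence $U$, is bounded. Since $u$ is Lipschitz in $t$, it tends to zero.

### Waves and truncated waves

To construct waves we shall need approximations. A *truncated wave*, with speed $c>0$ and length $2\le L\le\infty$, solves the wave equations on $[0,L]$, with $v=a$ on $(-\infty,0]$ and $u=1$ on $(L,\infty)$. A true wave is assigned $L=\infty$.

For both kinds of wave put
$$
U(\xi)=\frac1c\int_{-\infty}^\xi u,\qquad S=\lambda kJ*U,\qquad r=(S-\theta)_+.
$$
Here the *cutoff* $\theta$ is $S(0)$ for a truncated wave and $0$ for a true wave.

Once positive, $u$ stays positive, and so does $R$. Thus $r'>0$ wherever $r>0$. We can therefore regard all quantities as functions of $r\in(0,r_\infty)$, where $r_\infty=r(L)$. We write $\tilde u(r)$ and $\tilde v_j(r)$ when doing so.

The equation for $u$ and (11) give, for $\xi\le L$,
$$
u+U=\int_0^r\tilde v_{k-1}\,ds=F(r)-\int_0^rf'(r-s)\tilde u(s)\,ds. \tag{12}
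$$
For a true wave, one lets the initial time in (11) tend to $-\infty$. We also have, for $\xi\le L$,
$$
u(\xi)=\int_0^\infty e^{-t}(cr'v_{k-1})(\xi-ct)\,dt\le\lambda k\,\mathcal Ku(\xi)\le\lambda k\sup_{x\le\xi}R(x). \tag{13}
$$
Here $\mathcal K\varphi(\xi)=\int_0^\infty e^{-t}(J*\varphi)(\xi-ct)\,dt$. This operator satisfies $\mathcal K1=1$ and $\mathcal Ke^\xi\le3e^\xi/(1+c)$.

### The area identity

Let $T(x)=\int_x^\infty J$, and define
$$
\begin{aligned}
Y&=J*U-U=\frac1c\int_0^1T(x)\,[u(\xi+x)-u(\xi-x)]\,dx,\\
Q&=\iint_{x<\xi<x'}T(x'-x)\,u(x)u(x')\,dx\,dx',\qquad
B=\lambda k\Big(\frac{Y^2}2+\frac Q{c^2}\Big).
\end{aligned}\tag{14}
$$
The quantity $B$ plays the role of a kinetic energy, as in the Hamiltonian identities for nonlocal equations of [10]. Differentiation gives $Q'=c^2YU'$, and hence $B'=YS'$.

Put $\Gamma(r)=(r+\theta)^2/(2\lambda k)-\int_0^rF$, which is $\Gamma_\lambda$ for a true wave. Since $Y=S/(\lambda k)-U$, equation (12) gives, wherever the wave equations hold,
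$$
Y=\Gamma'(r)+u+\int_0^rf'(r-s)\tilde u(s)\,ds. \tag{15}
$$
A true wave has $B(-\infty)=0$, and a truncated wave has $B(0)=\theta^2/(2\lambda k)$. Integrating (15) in $r$ therefore gives
$$
B=\Gamma(r)+I(r),\qquad I(r)=\int_0^r[1+f(r-s)]\,\tilde u(s)\,ds. \tag{16}
$$
The kernel $1+f(s)$ is increasing and comparable to $1+s$. Since $0\le f'\le1$, we also obtain
$$
0\le Y-u-\Gamma'(r)\le B-\Gamma(r). \tag{17}
$$

With $m(\xi)=\int_{\xi-1}^{\xi+1}u$, (14) shows that
$$
c|Y|\le m,\qquad 0\le c^2B\le\lambda k\,m^2. \tag{18}
$$
In particular, $Y$ and $B$ are bounded along any wave. If $L=\infty$ and $r_\infty<\infty$, then $u$ is integrable and Lipschitz, so $u,Y,B\to0$ at $+\infty$. In that case
$$
\Gamma(r_\infty)=-I(r_\infty),\qquad \Gamma'(r_\infty)=-\int_0^{r_\infty}f'(r_\infty-s)\tilde u(s)\,ds. \tag{19}
$$

### Absence of waves for $\lambda\le\lambda_c$

In this case $\Gamma_\lambda\ge0$, so a wave would satisfy
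$$
B(\xi)\ge\int_0^r\tilde u\,ds=\frac{\lambda k}c\int_{-\infty}^\xi uR.
$$
Thus $\int_{\mathbb R}uR<\infty$. As $u$ is Lipschitz and $J$ is bounded below near $0$, this forces $u(+\infty)=0$. Then $B(+\infty)=0$, so $uR\equiv0$ and $u\equiv0$, contrary to (2).

If $\lambda<1$, then $\Gamma_\lambda'(r)\to\infty$ as $r\to\infty$. By (15) and the boundedness of $Y$, every wave has $r_\infty<\infty$ and is a pulse.

### Uniform estimates

Fix $\bar\lambda\ge1$ and set $\bar c=3k\bar\lambda$. We consider true or truncated waves with
$$
1/k\le\lambda\le\bar\lambda,\qquad c\le\bar c,\qquad \theta\le1.
$$
Unless stated otherwise, constants depend only on $k,a,J,\bar\lambda$. Choose $h\in(0,1/3]$ so that $J$ is bounded below on $[-3h,3h]$.

In the time $r$, the vector $\tilde v$ is the law of a particle on the cycle $0\to1\to\dots\to k\to0$. It leaves each $j<k$ at rate one, and leaves $k$ at rate $1/(\lambda kR)\ge1/(\bar\lambda k)$. After any fixed positive time, its probability of being at $k-1$ is therefore bounded below, whatever its starting point. Hence
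$$
\tilde v_{k-1}(r)\ge\eta(r) \tag{20}
$$
for a fixed positive nondecreasing function $\eta$ on $(0,\infty)$. If $a_{k-1}>0$ we may take $\eta$ constant, because $\tilde v_{k-1}\ge a_{k-1}e^{-r}$.

The function $cU'+U=u+U$ is nondecreasing on all of $\mathbb R$. Consequently $U(\xi+h)\ge(1-e^{-h/\bar c})(u+U)(\xi)$. Also $S(\xi-h)\ge\lambda kT(2h)U(\xi+h)$. Together with (12), these give
$$
r(\xi-h)+\theta\ge C^{-1}\int_0^{r(\xi)}\eta(s)\,ds,\qquad \xi\le L. \tag{21}
$$
Iterating, we get
$$
1+r(\xi)\le C\,[1+r(\xi-1)],\qquad \xi\le L. \tag{22}
$$
Now $R(\xi)\le c\|J\|_\infty U(\xi+1)$, and $U\le r$ by (12). So (13) and (22) imply
$$
R+u\le Cc\,(1+r),\qquad \xi\le L-1. \tag{23}
$$

Finally we need a Harnack inequality. Suppose that the wave equations hold on $[\xi-2,\xi+1]$, with $v_{k-1}\ge\eta_0>0$ there. Keeping only $ct\le h$ in (13) gives
$$
u(x)\ge C^{-1}\int_{x-2h}^{x+2h}u,\qquad |x-\xi|\le1,
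$$
where $C$ now depends on $\eta_0$. On an interval of length two, a fixed iterate of the kernel $1_{\{|x-x'|\le2h\}}$ is bounded below. Hence $\min_{[\xi-1,\xi+1]}u\ge m/C$, and so $Q\ge m^2/C$. Using (18) and $R\le\|J\|_\infty m$, we conclude that
$$
C^{-1}R\le c\sqrt B\le Cu. \tag{24}
$$
By (20) and (21), this applies in two situations:

1. On a true wave, wherever $r\ge\rho>0$, with $C$ depending on $\rho$.
2. If $a_{k-1}>0$, everywhere on a true wave, and for $\xi\ge2$ on a truncated wave with $L=\infty$.

## 5. Existence of Traveling Waves

Let $\lambda_c<\lambda\le\bar\lambda$. We solve on a bounded interval with an ignition cutoff and then remove both, following a standard scheme [11, 12]. The area identity prevents the limit from degenerating.

Choose $r_1$ with $\Gamma_\lambda(r_1)<0$. Then choose $\theta_0\in(0,1]$ so that $\Gamma(r_1)\le\frac12\Gamma_\lambda(r_1)$ for all $\theta\le\theta_0$.

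**A lower bound on the speed.** Consider a truncated wave with $L<\infty$, $c\le\bar c$ and $\theta\le\theta_0$. Since $u=1$ beyond $L$,
$$
r(L)\ge\lambda kT(h)h/c-1.
$$
If $c$ is small enough, (22) gives $r(L-1)>r_1$. Then (16) and (23), at $r=r_1$, give
$$
0\le\tfrac12\Gamma_\lambda(r_1)+C(r_1)\,c.
$$
This fails for small $c$. Hence $c>c_-$ for some $c_-\in(0,\bar c)$ independent of $L$ and $\theta$.

**Construction of truncated waves.** Fix $\theta\in(0,\theta_0]$ and $L<\infty$. Given a continuous $u:[0,L]\to[0,1]$, extend it by $0$ on the left and $1$ on the right, and set $R=J*u$. Let $c$ be the point of $[c_-,\bar c]$ nearest to $(\lambda k/\theta)\int_{-\infty}^0R$.

With this $R$ and $c$, solve the now linear wave equations starting from $v(0)=a$. The map $u\mapsto v_k$ is continuous, and its image consists of uniformly Lipschitz functions with values in $[0,1]$. Schauder's theorem gives a fixed point. It is a truncated wave with cutoff $\theta'=(\lambda k/c)\int_{-\infty}^0R$.

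If $c=c_-$, then $\theta'\le\theta$, which we have just excluded.

If $c=\bar c$, then $\theta'\ge\theta$. But by (13), the number $M=\sup ue^{L-\xi}$ satisfies
$$
M\le\max\Big\{1,\frac{3\lambda k}{1+\bar c}M\Big\},
$$
so $M\le1$. This gives $\theta'\le Ce^{-L}$, a contradiction for large $L$.

Thus $c_-<c<\bar c$ and $\theta'=\theta$ for large $L$. By the Arzelà–Ascoli theorem we obtain a truncated wave with $L=\infty$, cutoff $\theta$, and speed in $[c_-,\bar c]$. Since $\theta>0$, it has $u\not\equiv0$.

**Removal of the cutoff.** The function $\Gamma_\lambda''$ is analytic and not identically zero. It therefore has a strict sign on some interval $(0,\rho]$ with $\rho<1$. We claim that, for every $\theta\ge0$, the inequalities
$$
0\le-\Gamma'(r)\le-\Gamma(r) \tag{25}
$$
have no solution in $(0,\rho]$. If $\Gamma''>0$ there, then $\Gamma'(r)>0$. If $\Gamma''<0$, then $\Gamma(r)>\Gamma(0)+r\Gamma'(r)\ge r\Gamma'(r)$, so $\Gamma'(r)\le0$ implies $-\Gamma(r)<-\Gamma'(r)$. This proves the claim.

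By (19), a finite $r_\infty$ solves (25). Our truncated waves therefore have $r_\infty>\rho$. Translate them so that $r(0)=\rho$, and let $\theta\to0$. Repeated use of (21) shows that the left endpoint tends to $-\infty$.

Along a subsequence, the speeds converge and $v,r$ converge locally uniformly. The limit solves the wave equations on $\mathbb R$, with $c\in[c_-,\bar c]$, $r\ge0$, $r(0)=\rho$ and $cr'=\lambda kR$. In particular $u$ is integrable at $-\infty$, so $u,Y,B\to0$ there.

The inequalities (17) pass to the limit. Letting $\xi\to-\infty$ shows that $r(-\infty)\in[0,\rho]$ solves (25), and hence $r(-\infty)=0$. Since $r(0)=\rho$, we have $u\not\equiv0$. The bounds $v_j\ge a_je^{-r}$ also pass to the limit and give $v(-\infty)=a$. This completes the proof of Theorem 1. ∎

## 6. The speed near the threshold

Take $\bar\lambda=2$ and write
$$
\Gamma_\lambda=\Gamma_c-\delta r^2,\qquad \Gamma_c=\Gamma_{\lambda_c}\ge0,\qquad \delta=\frac1{2k}\Big(\frac1{\lambda_c}-\frac1\lambda\Big).
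$$
Throughout this section $\delta>0$ is small. It is comparable to $\lambda-\lambda_c$.

The upper bounds on $c$ all use the same fact from section 4: when $L=\infty$, $B$ is bounded, and it tends to zero if $r_\infty<\infty$.

**Type I, lower bound.** We may assume $c\le\bar c$. Here $a_{k-1}>0$ and $\Gamma_c=O(r^3)$ near zero. For small enough $r$ we thus have $\Gamma_\lambda\le-\delta r^2/2$, so $B\le I$ and $I\ge\delta r^2/2$.

Since $I$ is increasing, (13) and (24) give $\tilde u(s)\le Cc\sqrt{I(r)}$ for $s\le r$. Hence $I(r)\le Ccr\sqrt{I(r)}$, or $I(r)\le Cc^2r^2$. Therefore $c^2\ge\delta/C$.

**Type I, upper bound.** It suffices to bound the speeds of the truncated waves with $L=\infty$ from section 5. For these, (21) with constant $\eta$ gives $r(2)\le C_1\theta$. Also
$$
B\ge\frac{\theta^2}{2\lambda k}-\delta r^2+I(r).
$$
We claim that if $c/\sqrt\delta$ exceeds a large constant, then
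$$
B>\frac{\theta^2}{4\lambda k}+\delta r^2\qquad\text{for all } r<r_\infty.
$$
This holds for $r\le2C_1\theta$ because $\delta$ is small. At a first failure $r>2C_1\theta$, (24) gives $\tilde u(s)\ge c\sqrt\delta\,s/C$ on $[r/2,r]$. Then $I(r)\ge c\sqrt\delta\,r^2/C\ge2\delta r^2$, so there is no failure.

The claim contradicts the behavior of $B$ at $+\infty$, whether or not $r_\infty$ is finite. Hence $c\le C\sqrt\delta$.

**Types II and III, preliminaries.** Now $\Gamma_c''(0)>0$, so we can fix $\rho>0$ with $\Gamma_c\ge r^2/C$ on $[0,2\rho]$. Moreover
$$
\liminf_{r\to\infty}\Gamma_c(r)>0. \tag{26}
$$
This is clear if $\lambda_c<1$. If $\lambda_c=1$, (5) gives $\Gamma_c=\ell r+b+\mathcal E(r)$, where $b$ is a constant and $\mathcal E$ is a combination of the decaying exponentials $e^{(\omega-1)r}$. Since $\Gamma_c\ge0$, (26) can fail only if $\Gamma_c=\mathcal E$. The slowest terms of $\mathcal E$ cannot then be a conjugate pair, since these change sign. That leaves only a multiple of $e^{-2r}$, which is incompatible with $\Gamma_c(0)=0<\Gamma_c''(0)$.

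Next, every wave has $c\le\bar c$. Indeed $\lambda ka_{k-1}<1$, so $\lambda kv_{k-1}\le q<1$ on some half-line $\xi\le\xi_0$, and $u\le q\mathcal Ku$ there. If $c>\bar c$, induction gives $u\le q^n+e^{\xi-\xi_0}$ on $\mathbb R$ for all $n$. Thus $M=\sup ue^{-\xi}$ is finite. By (13), $M\le3\lambda kM/(1+c)$, so $M=0$, which is impossible.

**Types II and III, upper bound.** Put
$$
G(r)=\int_\rho^r(1+r-s)\sqrt{\Gamma_c(s)}\,ds.
$$
We have $B>\Gamma_c/2$ for $0<r\le2\rho$. As long as this inequality persists, (24) gives $I\ge2cG/C_2$ for a constant $C_2$. Suppose that
$$
\delta r^2\le\tfrac12\Gamma_c(r)+cG(r)/C_2\qquad\text{for all }r\ge2\rho. \tag{27}
$$
Then (16) and continuity give $B\ge\Gamma_c/2+cG/C_2$ on all of $[2\rho,r_\infty)$. As $G$ is positive there and $G(\infty)=\infty$, this again contradicts the behavior of $B$ at $+\infty$. So (27) is false.

By (26), $G\ge r^2/C$ for $r\ge2\rho$. The failure of (27) therefore implies $c\le C\delta$.

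For type III we have $\Gamma_c\ge r/C$ and $G\ge r^{5/2}/C$ for $r\ge2\rho$. Since $r+cr^{5/2}\ge c^{2/3}r^2$, the failure of (27) implies $c\le C\delta^{3/2}$.

**Types II and III, lower bound.** For type IIa, let $r_*$ be the first positive zero of $\Gamma_c$. For types IIb and III, take $r_*=C_3\delta^{-1/2}$ and $r_*=C_3\delta^{-1}$ respectively, with $C_3$ large. In all cases $\Gamma_c(r_*)\le\delta r_*^2/2$.

Let $M$ be the supremum of $\tilde u$ on $(0,\min\{r_*,r_\infty\})$. We first show that
$$
M\ge\delta/C. \tag{28}
$$
If $r_\infty>r_*$, this follows from $\delta r_*^2/2\le I(r_*)\le CMr_*^2$.

Otherwise (19) gives $\Gamma_c(r_\infty)<\delta r_\infty^2$. As $\delta\to0$, this forces $r_\infty\to r_*$ for type IIa and $r_\infty\to\infty$ for the other types. Again by (19), at $r=r_\infty$,
$$
CMr^2\ge\Gamma_\lambda-r\Gamma_\lambda'=\delta r^2+(\Gamma_c-r\Gamma_c').
$$
The last bracket is at least $-\delta r_\infty^2/2$ in each case:

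- For type IIa it is nonnegative, since $\Gamma_c'\le0$ just to the left of $r_*$ by analyticity.
- For type IIb it tends to $\Gamma_c(\infty)>0$.
- For type III it is bounded, while $\delta r_\infty^2>\Gamma_c(r_\infty)\to\infty$.

This proves (28).

Now let $g=1+\max_{[0,r_*]}\Gamma_c$. On the interval defining $M$ we have $B\le g+CMr_*^2$. We bound $R$ by (23) for $r\le1$ and by (24) for $r\ge1$. Then (13) gives $M\le Cc(\sqrt g+r_*\sqrt M)$, and therefore
$$
\delta\le C\,(c\sqrt g+c^2r_*^2).
$$
For type II this implies $\delta\le C(c+c^2/\delta)$, so $c\ge\delta/C$. For type III it implies $\delta\le C(c\delta^{-1/2}+c^2\delta^{-2})$, so $c\ge\delta^{3/2}/C$. Theorem 2 follows. ∎

## 7. Fronts in the type III case

Take any sequence of waves with $\varepsilon=\lambda-1\downarrow0$. It suffices to prove the assertions of Theorem 3 along a subsequence. By Theorem 2 we may assume $c/\varepsilon^{3/2}\to c_0\in(0,\infty)$. Put
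$$
\tau=\varepsilon r,\qquad \tau_\infty=\varepsilon r_\infty,\qquad y=u/\varepsilon,\qquad A=\frac{k^2\sigma^2}{4c_0^2},
$$
and define
$$
p(\tau)=k\ell-\frac\tau\lambda+\int_0^\tau y\,d\tau',\qquad
z(\tau)=\int_0^\tau\big[p+k\varepsilon(1-\ell_0)y\big]\,d\tau'. \tag{29}
$$
Substituting (5) into (15) and (16), and using $u\le1$, gives the uniform estimates
$$
k\varepsilon B=z+O(\varepsilon),\qquad kY=p+O\big(e^{-\gamma r}+\sup u\big). \tag{30}
$$

**The activity is of order $\varepsilon$.** For $r\le1$ we have $z=O(\varepsilon)$. By (24) and (30), there is thus a constant $Z\ge2$ such that $y\ge2$, and hence $p'\ge1$, whenever $z\ge Z-1$. By (13), (23) and (24), we also have
$$
y(\tau)\le C\big(1+\sup_{[0,\tau]}z\big)^{1/2}.
$$

Suppose that $z$ first reaches $Z$ at $\tau_1$. Then $z'(\tau_1)\ge0$, so $p(\tau_1)\ge-C\varepsilon\ge-1$. As long as $z\ge Z-1$, we have $z'\ge p\ge-1+\tau-\tau_1$. Hence $z\ge Z-\frac12$ from then on, and $z\to\infty$ if $\tau_\infty=\infty$. This contradicts the behavior of $B$ at $+\infty$. We conclude that
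$$
-C\varepsilon\le z\le Z,\qquad 0\le y\le C. \tag{31}
$$

**Closing the equations.** We claim that, uniformly along the waves,
$$
z-Ay^2\to0,\qquad R/\varepsilon-y\to0. \tag{32}
$$
It is enough to check this at an arbitrary sequence of points $\xi_\varepsilon$, passing to subsequences. If $r(\xi_\varepsilon)$ is bounded, all terms tend to zero by (16), (23) and (30).

If $r(\xi_\varepsilon)\to\infty$, then $r(\xi_\varepsilon+x)\to\infty$ locally uniformly in $x$, by (22). Differentiating (12) gives
$$
k\tilde v_{k-1}(r)=kF'(r)-\int_0^r\kappa(s)\tilde u(r-s)\,ds, \tag{33}
$$
where $\kappa=kf''$ decays exponentially and $\int_0^\infty\kappa=1$. Thus $\lambda kv_{k-1}(\xi_\varepsilon+x)\to1$ locally uniformly.

The functions $\varphi_\varepsilon(x)=u(\xi_\varepsilon+x)/\varepsilon$ are uniformly bounded, so the $J*\varphi_\varepsilon$ are equicontinuous. Since $c\to0$, (13) gives $\varphi_\varepsilon-J*\varphi_\varepsilon\to0$ locally uniformly. A subsequence therefore converges to a bounded continuous solution of $\varphi=J*\varphi$.

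By the Choquet–Deny theorem [13], every such solution is constant when $J$ is a probability density on $\mathbb R$. At $\xi_\varepsilon$ we thus have
$$
\frac{cY}\varepsilon\to0,\qquad \frac Q{\varepsilon^2}\to\varphi^2\int_0^1xT(x)\,dx=\frac{\sigma^2\varphi^2}4.
$$
Hence $k\varepsilon B\to A\varphi^2$, which proves (32).

**The speed.** By (29) and (32), the pair $(z,p)$ solves
$$
z'=p,\qquad p'=\sqrt{z_+/A}-1 \tag{34}
$$
up to errors that tend to zero uniformly on $(0,\tau_\infty)$.

If $\tau_\infty<\infty$, then $\Gamma_\lambda(r_\infty)<0$ gives $\tau_\infty\ge1/C$, and (30) gives $(z,p)(\tau_\infty)=o(1)$. In all cases $z$ and $p'$ are uniformly bounded on an interval of length at least $1/C$, and $z'=p+O(\varepsilon)$. So $p$ is uniformly bounded too. We can therefore take limits of $(z,p)$ and of its translates.

The system (34) conserves
$$
H=\frac{p^2}2+z-\frac{2z_+^{3/2}}{3\sqrt A}.
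$$
Its potential has a single critical point, a maximum at $z=A$. A trajectory that stays in $0\le z\le Z$ for all positive times, or for all negative times, must tend to the saddle $(A,0)$ in that direction. It then has $H=A/3$. The only trajectory confined in both directions is the saddle itself.

The limit starting at $\tau=0$ has initial value $(0,k\ell)$, so $H=k^2\ell^2/2>0$. It cannot reach the origin, and therefore $\tau_\infty\to\infty$. It is then confined for all positive times, whence
$$
\frac{k^2\ell^2}2=\frac A3,\qquad\text{that is,}\qquad c_0=\frac{\sigma}{\sqrt6\,\ell}.
$$
This proves (9). Along this trajectory, $y_0=\sqrt{z/A}$ increases from $0$ to $1$.

Next, translate by any finite $\tau_\varepsilon\le\tau_\infty$ with $\tau_\varepsilon\to\infty$. The limit is confined for all negative times, so $H=A/3$ and it cannot reach the origin. Hence $\tau_\infty-\tau_\varepsilon\to\infty$, and the limit is the saddle. In particular, the choice $\tau_\varepsilon=\tau_\infty$ is impossible. Thus $\tau_\infty=\infty$ for small $\varepsilon$, and $y\to y_0$ uniformly on $(0,\infty)$.

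**The shape.** Let $X=\sqrt\varepsilon\,\xi$, with the origin chosen where $\tau=1$. By (32),
$$
\frac{d\tau}{dX}=\frac{k}{c_0}\,y_0(\tau)+o(1)
$$
uniformly. Since $y_0$ is of order $\sqrt\tau$ near zero, the limiting nondecreasing solution leaves $\tau=0$ at a finite point. We move the origin to that point.

The relation $H=A/3$ reads $p^2=\frac{2A}3(1-y_0)^2(1+2y_0)$. For $X>0$ it gives
$$
\frac{dy_0}{dX}=\frac{kp}{2Ac_0}=\frac1\sigma\sqrt{\frac23}\,(1-y_0)\sqrt{1+2y_0}.
$$
The solution starting from zero is (10). The convergence is uniform on $\mathbb R$ because $y-y_0(\tau)\to0$ uniformly and $y_0(\tau(X))$ is monotone with values in $[0,1]$.

**The state behind the front.** For small $\varepsilon$ we now know that $\varepsilon/2\le u\le2\varepsilon$ for all large $\xi$. Suppose that
$$
M=\limsup_{\xi\to\infty}|u-\bar u|
$$
is positive along a sequence $\varepsilon\to0$.

For each such $\varepsilon$, take a limit of translates along which this upper limit is attained. We obtain a solution on $\mathbb R$ with $\varepsilon/2\le u\le2\varepsilon$. With a suitable sign, $\varphi=\pm(u-\bar u)/M$ satisfies $|\varphi|\le1=\varphi(0)$. Normalize the clock by $r(0)=0$, so that it now ranges over $\mathbb R$. Since $\lambda(1-\bar u)=1$, the limit of (33) gives
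$$
c\varphi'+\varphi-J*\varphi=-\lambda R\int_0^\infty\kappa(s)\tilde\varphi(r-s)\,ds. \tag{35}
$$

The right side is $O(\varepsilon)$, so $\varphi=\mathcal K\varphi+O(\varepsilon)$. Consequently
$$
|\varphi(\xi)-1|\le\|J(\cdot+\xi)-J\|_{L^1}+C\varepsilon.
$$
The point where $r=-s$ has $|\xi|\le2cs/(k\varepsilon)=O(s\sqrt\varepsilon)$. By dominated convergence, the integral in (35) at $\xi=0$ tends to $\int\kappa=1$. The right side of (35) is therefore negative there for small $\varepsilon$. But the left side equals $1-J*\varphi(0)\ge0$, a contradiction.

Thus $u$ and $R$ tend to $\bar u$ at $+\infty$. The equations for $v_0,\dots,v_{k-1}$, taken in turn, give $v_j\to1/(\lambda k)$. This completes the proof of Theorem 3. ∎

## 8. Conclusions

The function $\Psi$ in (4) decides which uniform extinct states can carry a wave. Its value at $r=0$ gives the linear instability threshold $1/(ka_{k-1})$, and its value at $r=\infty$ gives the threshold $\lambda=1$ for the sustaining state. An interior maximum can allow propagation below both. The location of the supremum, together with $\ell$, also fixes the exponent of the speed.

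The exponent $3/2$ has a simple interpretation. The limiting front satisfies
$$
\frac{\sigma^2}2\Phi''+\Phi(1-\Phi)=0\quad(X>0),\qquad \Phi(0)=0,\qquad \ell\,c_0=\frac{\sigma^2}2\Phi'(0+).
$$
These are the equations of a slow wave in the Fisher–Stefan free boundary problem [14, 15]. There the boundary condition is imposed. Here it follows from (1), with the voltage deficit acting as a latent heat.

For the resting state, Theorems 1 and 3 prove the existence of the fronts conjectured in [1], for each $k\ge2$ and $\lambda>1$ sufficiently close to $1$. We have not proved their stability, or their uniqueness beyond the asymptotics (9) and (10). For $\lambda\ge1$, we have identified the state behind a wave only in the setting of Theorem 3. We also leave open whether some localized perturbation launches a wave for every $\lambda>\lambda_c$.
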